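\documentclass[12pt]{article}
\usepackage[left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{On Ranks, Selection Bias, and the Binomial Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many noisy estimates are sorted, the estimate at a given rank is generally biased for its own mean. Simon and Simon showed that, for Gaussian means drawn from a prior of bounded support, this bias converges to the Bayesian bias at the matching quantile. We give a simpler proof. It consists of one symmetry identity and one Taylor bound on a binomial likelihood. It needs no limit theory for sample quantiles and no uniform integrability argument, and it covers every prior. With one further estimate the method also covers nonrandom means whose empirical distribution converges, a case that Simon and Simon left open.
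\end{abstract}

\section{Introduction}

A study that measures thousands of effects usually reports them in sorted order. A feature owes its place in that list partly to its true effect and partly to noise, so the noise found at a given place need not average to zero.

There are two ways to describe the resulting bias. The empirical Bayes approach of \citet{efron2011} looks at the \emph{value} of a statistic and compares it with a posterior mean. \citet{simon2013} look instead at its \emph{rank}, and estimate the expected error at that rank by resampling; \citet{tan2014} carry this over to dependent statistics. The main theorem of \citet{simon2013} says that the two descriptions agree in the limit when the means come from a prior of bounded support. Its proof finds the limits of the sorted statistic and of its mean separately, in both cases starting from the consistency of sample quantiles.

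The question also belongs to an older literature. The mean attached to an order statistic is a \emph{concomitant}, and the exact and limiting laws of concomitants were studied by \citet{yang1977}. Limits of expected order statistics, and of expected functions of them, go back to \citet{hoeffding1953}, for populations with a finite mean. Quoting such results gives another route to the theorem, with the limiting argument left inside the citations.

In this paper we give a direct proof that uses only integration and calculus. We follow the noise of one fixed feature, and treat the rank of that feature as a binomial observation. The tools are classical: identity \eqref{eq:avg} below is the usual formula for the mean of a concomitant, bound \eqref{eq:L} is a weak form of the inequality of \citet{hoeffding1963}, and splitting an integral near the peak of a kernel is Laplace's method. The simplification comes from applying them once, to the noise. We then use the same idea to settle the case of nonrandom means.

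\section{Selection Bias}

Consider $p$ independent pairs $(\mu_i,z_i)$ with
\[
\mu_i\sim G,\qquad z_i\mid\mu_i\sim N(\mu_i,1).
\]
Ties among the $z_i$ have probability zero. Write $z_{(k)}$ for the $k$-th smallest statistic and $i(k)$ for its index. The bias at rank $k$ is
\begin{equation}\label{eq:beta}
\beta_k=\E\left[z_{(k)}-\mu_{i(k)}\right].
\end{equation}
It is finite for every $G$, since $|z_{(k)}-\mu_{i(k)}|\le\sum_i|z_i-\mu_i|$.

\subsection{The Bayesian Bias}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The marginal density $f$ of a statistic, and the Bayesian bias $b(x)=x-\E[\mu\mid z=x]$, are given by
\begin{equation}\label{eq:b}
f(x)=\int\phi(x-\mu)\,dG(\mu),\qquad
b(x)=\frac{1}{f(x)}\int(x-\mu)\,\phi(x-\mu)\,dG(\mu).
\end{equation}
We write $F$ for the distribution function of $f$.

\subsection{Matching the Two Biases}

Suppose that $z_1=x$. Each of the other $p-1$ statistics falls below $x$ with probability $F(x)$, so the first feature has rank $k$ with probability $L(F(x))$, where
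\begin{equation}\label{eq:lik}
L(u)=\binom{p-1}{k-1}u^{k-1}(1-u)^{p-k}.
\end{equation}
This makes $\beta_k$ an average of $b$, weighted by a binomial likelihood. That likelihood is exponentially small unless $F(x)$ is close to $k/p$, which leads to the following result.

\begin{theorem}\label{thm:main}
Let $G$ be any probability measure on $\mathbb{R}$ and let $t\in(0,1)$. If $p\to\infty$ and $k/p\to t$, then
\[
\E\left[z_{(k)}-\mu_{i(k)}\right]\;\longrightarrow\;
F^{-1}(t)-\E\left[\mu\,\middle|\,z=F^{-1}(t)\right].
\]
\end{theorem}

The appendix contains the full proof. Theorem 2.1 of \citet{simon2013} is the case in which $G$ has bounded support and $k=\lfloor tp\rfloor$. They remark that the support condition can be weakened; here it never enters.

\subsection{What the Argument Saves}

Write $q=F^{-1}(t)$. The original proof has four steps.
\begin{enumerate}
\item It quotes the convergence of $z_{(k)}$ to $q$ in probability.
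\item It passes from this to $\E z_{(k)}\to q$. The statistics are unbounded even when the means are bounded, so this requires a uniform integrability argument, which is left to the reader.
\item It rewrites $\E\mu_{i(k)}$ through a chain of conditional laws given the rank.
\item It takes a second limit, using the boundedness of the posterior mean.
\end{enumerate}
The concomitant formula shortens the third step, but the other three remain. We replace those three by a single inequality. Away from $q$ the weight in our average is \emph{uniformly} small, so the only information needed about the tails is that $\E|z_1-\mu_1|\le 1$.

Keeping the difference together is also necessary for Theorem~\ref{thm:main} as stated. If $G((x,\infty))\ge 1/\log x$ for large $x$, then $\Prob(z_{(k)}>x)\ge(2\log x)^{-p}$ for large $x$. In that case no order statistic has a finite mean, for any $p$.

\section{Extension to Fixed Means}

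Now let $\mu_1,\ldots,\mu_p$ be nonrandom numbers, which may change with $p$, and let $G_p$ be their empirical distribution. The expectation in \eqref{eq:beta} is then over the noise alone. \citet{simon2013} conjectured that their limit persists when $G_p$ tends to a sufficiently regular $G$. No regularity is needed.

\begin{theorem}\label{thm:fixed}
Let $z_i\sim N(\mu_i,1)$ be independent, and suppose that $G_p$ converges weakly to a probability measure $G$. Define $F$ and $b$ from $G$ as in \eqref{eq:b}. If $k/p\to t\in(0,1)$, then $\beta_k\to b(F^{-1}(t))$.
\end{theorem}

The proof, also in the appendix, has one extra step. Each feature now has its own likelihood of landing at rank $k$, and we show that these likelihoods differ by $O(1/p)$ near the quantile. Theorem~\ref{thm:main} does not depend on this result.

The closest work we know of is that of \citet{greenshtein2009}, who also compare leave-one-out likelihoods. For bounded Gaussian means they show that the best permutation invariant estimator and the Bayes rule for $G_p$ are within $O(1)$ in expected squared distance. That bound concerns a sum over all coordinates, while Theorem~\ref{thm:fixed} concerns one prescribed rank.

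\subsection{Simple Example}

Let every mean be zero, so that $b(x)=x$ and $\beta_k\to\Phi^{-1}(t)$. The first-order bootstrap of \citet{simon2013} estimates $\beta_k$ by the bias $\hat\beta_k$ of a model whose fixed means are the observed $z_1,\ldots,z_p$. Along an infinite sequence of observations, their empirical distribution converges almost surely to $N(0,1)$. For this prior the marginal is $N(0,2)$ and $b(x)=x/2$, so Theorem~\ref{thm:fixed} gives
\[
\hat\beta_k\longrightarrow\Phi^{-1}(t)/\sqrt2\qquad\text{almost surely.}
\]
This quantifies the undercorrection that led those authors to a second round of resampling.

\section{Discussion}

The rank of a feature among many others is a precise binomial measurement of its quantile, and this is why correcting by rank and correcting by value agree in the limit. Normality plays a small part in Theorem~\ref{thm:main}. The proof applies to any independent and identically distributed pairs for which $F$ is continuous and strictly increasing, $z_1-\mu_1$ is integrable, and $b$ is continuous at $F^{-1}(t)$. Like the original theorem, both of our results concern central ranks. They make no claim about $k/p\to0$ or $k/p\to1$.

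\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integrands in \eqref{eq:b} are bounded and continuous, and $f>0$. Hence $b$ and $F^{-1}$ are continuous. Also $\int|b|\,dF\le\int|y|\phi(y)\,dy\le1$. Put $q=F^{-1}(t)$ and $s=(k-1)/(p-1)$. Then $s\to t$, and we may assume $0<s<1$.

Given $(\mu_1,z_1)$, the event $i(k)=1$ has probability $L(F(z_1))$, with $L$ as in \eqref{eq:lik}. By symmetry among the $p$ features, $\int pL(F)\,dF=p\Prob(i(k)=1)=1$ and
\begin{equation}\label{eq:avg}
\beta_k=p\,\E\left[(z_1-\mu_1)\,L(F(z_1))\right]=\int b\cdot pL(F)\,dF .
\end{equation}

On $(0,1)$ the function $\log L$ is nonpositive, has derivative zero at $s$, and has second derivative $-(k-1)/u^2-(p-k)/(1-u)^2\le-(p-1)$. Taylor's theorem therefore gives
\begin{equation}\label{eq:L}
L(u)\le e^{-(p-1)(u-s)^2/2}.
\end{equation}

Given $\eta>0$, choose $\delta>0$ so that $|b(x)-b(q)|\le\eta$ whenever $|F(x)-t|\le2\delta$. Once $|s-t|\le\delta$, every other $x$ has $|F(x)-s|>\delta$. By \eqref{eq:avg} and \eqref{eq:L},
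\[
|\beta_k-b(q)|\le\int|b-b(q)|\cdot pL(F)\,dF
\le\eta+\bigl(1+|b(q)|\bigr)\,p\,e^{-(p-1)\delta^2/2}.
\]
The last term tends to zero and $\eta$ is arbitrary, so $\beta_k\to b(q)$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $q=F^{-1}(t)$ and $I=[q-1,q+1]$, and define $f_p,F_p,b_p$ from $G_p$ as in \eqref{eq:b}. If $g$ is bounded and Lipschitz, the functions $\int g(x-\mu)\,dG_p(\mu)$ converge pointwise to $\int g(x-\mu)\,dG(\mu)$. They share a Lipschitz constant, so they converge uniformly on $I$. Taking $g(y)$ to be $\Phi(y)$, $\phi(y)$ and $y\phi(y)$ shows that $F_p\to F$ and $b_p\to b$ uniformly on $I$.

Write $a_l=\Phi(x-\mu_l)$. For $g=\Phi(1-\Phi)$ the limit function is positive and continuous, so there is a $c>0$ such that, for all large $p$,
\begin{equation}\label{eq:var}
\sum_{l\ne i,j}a_l(1-a_l)\ge cp\qquad\text{for all $x\in I$ and $i\ne j$.}
\end{equation}

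Let $N_i(x)=\#\{l\ne i:z_l<x\}$ and $w_i(x)=\Prob(N_i(x)=k-1)$. Let $\psi(y)=(y-b(q))\phi(y)$, a bounded and integrable function. Summing over the feature that has rank $k$, we get
\begin{equation}\label{eq:avg2}
\begin{aligned}
1&=\sum_i\int\phi(x-\mu_i)\,w_i(x)\,dx,\\
\beta_k-b(q)&=\sum_i\int\psi(x-\mu_i)\,w_i(x)\,dx.
\end{aligned}
\end{equation}
Fix $\delta\in(0,1)$ and split the integrals in the second line at $J=[q-\delta,q+\delta]$.

\emph{Outside $J$.} The function $\E N_i(x)$ is increasing and lies within $1$ of $pF_p(x)$. Since $F(q-\delta)<t<F(q+\delta)$, there is a $\gamma>0$ such that, for all large $p$, we have $|\E N_i(x)-(k-1)|\ge\gamma p$ for every $i$ and every $x\notin J$. The inequality of \citet{hoeffding1963} states that a sum $S$ of $n$ independent $[0,1]$-valued variables satisfies $\Prob(|S-\E S|\ge r)\le2e^{-2r^2/n}$ for $r>0$. Thus $w_i\le2e^{-2\gamma^2p}$ outside $J$, and this region contributes at most $2pe^{-2\gamma^2p}\|\psi\|_1$ in absolute value, which tends to zero.

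\emph{Inside $J$.} We compare the $w_i$ by Fourier inversion, as in the standard proofs of local limit theorems. Let $\chi_l$ be the characteristic function of a Bernoulli variable with mean $a_l$. For $|\theta|\le\pi$ we have $|\chi_j(\theta)-\chi_i(\theta)|\le|\theta|$ and
\[
|\chi_l(\theta)|^2=1-4a_l(1-a_l)\sin^2(\theta/2)\le e^{-4a_l(1-a_l)\theta^2/\pi^2}.
\]
For $i\ne j$ the characteristic functions of $N_i(x)$ and $N_j(x)$ differ by $(\chi_j-\chi_i)\prod_{l\ne i,j}\chi_l$. By \eqref{eq:var}, for $x\in I$,
\[
|w_i(x)-w_j(x)|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\theta|\,e^{-2cp\theta^2/\pi^2}\,d\theta
\le\frac{\pi}{4cp}\le\frac1{cp}.
\]
Replacing every $w_i$ by $w=\min_jw_j$ therefore changes the contribution of $J$ by at most $2\delta\|\psi\|_\infty/c$. After this replacement the contribution is
\[
\int_J\sum_i\psi(x-\mu_i)\,w(x)\,dx=\int_J\bigl(b_p(x)-b(q)\bigr)\,pf_p(x)\,w(x)\,dx,
\]
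and $\int pf_pw\,dx\le1$ by the first line of \eqref{eq:avg2}.

Combining the two regions, and using $b_p\to b$ uniformly on $J$, we obtain
\[
\limsup_{p\to\infty}|\beta_k-b(q)|\le\sup_{x\in J}|b(x)-b(q)|+\frac{2\delta\|\psi\|_\infty}{c}.
\]
The constant $c$ does not depend on $\delta$, and $b$ is continuous, so the right side tends to zero with $\delta$.
\end{proof}

\end{document}
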